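# Sharp Last-Iterate Rates for Stochastic Contraction Processes and SGD with Greedy Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dereziński and Dong introduced stochastic contraction processes as a model for Randomized Kaczmarz and for SGD with greedy step size, and proved a last-iterate rate of $O(1/t^{0.751})$. We compute the worst case of this model exactly at every $t$. It is of order $1/t^{\alpha_*}$, where $\alpha_*=0.7521\ldots$ solves an explicit equation. Hence the $O(1/t)$ rate recently proved for identically distributed steps fails in the full model. For identically distributed steps, we lower the asymptotic constant from $3$ to $1/\sqrt2$ and determine the optimal dependence on the step size. Finally, we show that on smooth convex losses with a common minimizer, the last iterate of SGD with greedy step size can have error $\Omega(\log^{4/3}(t)/t)$. So logarithmic factors are necessary there, which answers a question of Schliserman and Koren.

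## 1. Introduction

The method of Kaczmarz (1937) solves a consistent linear system by projecting onto one equation at a time. With random sampling (Strohmer and Vershynin, 2009), it is Stochastic Gradient Descent (SGD) on $\beta$-smooth quadratics that share a minimizer, run with the *greedy* step size $1/\beta$. The average of its first $t$ iterates has error $O(1/t)$ regardless of conditioning. The last iterate, which is what the method returns, has been much harder to analyze.

Evron et al. (2025) bounded the last iterate by $O(1/t^{1/4})$, and Attia et al. (2025) by $O(1/t^{1/2})$. Dereziński and Dong (2026a) reached $O(1/t^{0.751})$ for every *stochastic contraction process*, a model whose steps are independent and share a mean, but need not share a distribution. They also showed that their proof cannot pass the exponent $0.753$.

Later progress assumes identically distributed steps. In that case Dereziński and Dong (2026b) proved the bound $3/(t+1)$. Schliserman and Koren (2026) extended the $O(1/t)$ rate to all step sizes $\eta<2/\beta$, at the cost of a factor $(2-\beta\eta)^{-3}$. For general smooth convex losses they obtained $O(\log^3(t)/t)$. They asked whether logarithmic factors are necessary, and what the right dependence on $2-\beta\eta$ is. (Appendix A discusses other related work.)

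**Our contributions.** Our main result settles the original model:

> *The worst-case last-iterate error of a stochastic contraction process is $\Theta(1/t^{\alpha_*})$, where $\alpha_*=0.7521\ldots$*

The gain in the exponent is small because there is no more to gain: the barrier near $3/4$ is attained by actual products of random projections. We also go beyond the two later papers in their own settings. In the table, $\delta=2-\beta\eta$.

| Setting | Best previous result | This paper |
|---|---|---|
| Contractions with a common mean | $O(t^{-0.751})$ | $\Theta(t^{-\alpha_*})$ |
| I.i.d. contractions | $3/(t+1)$ | $(2^{-1/2}+o(1))/t$ |
| I.i.d. quadratics, $1\le\beta\eta<2$ | $O(\delta^{-3}/t)$ | $\Theta(\delta^{-3/2}/t)$ for large $t$ |
| I.i.d. smooth convex losses, $\beta\eta=1$ | $\Omega(1/t)$ and $O(\log^3(t)/t)$ | $\Omega(\log^{4/3}(t)/t)$ |

**Overview of our techniques.** We refine the matrix recursion of Dereziński and Dong (2026a) by separating each contraction into its mean and its fluctuation. The refined recursion is exact, because a random projection can send all of its fluctuation into a prescribed eigenspace (Section 3). We solve the recursion by comparison with an integral (Section 4).

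For identically distributed steps, we compare deleting a step with inserting a mean step. The difference of these operations satisfies an energy inequality (Section 5). For convex losses, we prescribe the iterate for every sequence of distinct samples and recover the losses by convex interpolation (Appendix D).

## 2. Main Results and Their Implications

We write $\preceq$ for the Loewner order, $\langle x,y\rangle_M=x^\top My$, and $\|x\|_M^2=\langle x,x\rangle_M$.

**Definition 1** (Dereziński and Dong, 2026a). Let $M_0,M_1,\ldots$ be random $n\times n$ matrices, independent of each other and of $\Delta_0\in\mathbb R^n$, with $0\preceq M_t\preceq I$ and $\mathbb E M_t=\bar M$. The sequence $\Delta_{t+1}=(I-M_t)\Delta_t$ is a **stochastic contraction process** with average rate $\bar M$.

Let $V_t$ be the supremum of $\mathbb E\|\Delta_t\|_{\bar M}^2/\mathbb E\|\Delta_0\|^2$ over all such processes in all dimensions.

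**Theorem 1.** *The equation*
$$\alpha\int_0^1e^{-2\alpha(1-u)}u^{-\alpha}\,du=1\tag{1}$$
*has a unique root $\alpha_*$ in $(0,1)$, and $0.7521<\alpha_*<0.7522$. For every $t\ge0$,*
$$\frac1{8(t+1)^{\alpha_*}}\le V_t\le\frac1{(t+1)^{\alpha_*}}.$$

**Remark 1.** The proof identifies $V_t$ exactly, as the number $\mu_t$ in recursion (2) below. The supremum is unchanged if every $M_t$ must be an orthogonal projection.

**Remark 2.** The upper bound also holds for adaptively chosen contractions, provided the conditional mean of $M_t$ given the past is $\bar M$. The proof is the same.

### 2.1 Implications for SGD on Quadratics

For identically distributed steps, a second-moment condition is enough. Contractions satisfy it with $\delta=1$.

**Theorem 2.** *Let $0<\delta\le1$. Let $M_0,M_1,\ldots$ be i.i.d. matrices, independent of $\Delta_0$, with symmetric mean $\bar M$ and $\mathbb E M_t^\top M_t\preceq(2-\delta)\bar M$. Then $\Delta_{t+1}=(I-M_t)\Delta_t$ satisfies*
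$$\mathbb E\|\Delta_t\|_{\bar M}^2\le\frac{C_t\,\mathbb E\|\Delta_0\|^2}{\delta^{3/2}(t+1)},\qquad C_t=\min\Big\{3,\ \frac1{\sqrt2}+\frac9{(t+1)^{1/3}}\Big\}.$$
*Conversely, for every $\delta$ and all sufficiently large $t$, some such process with $0\preceq M_i\preceq(2-\delta)I$ and $\|\Delta_0\|=1$ has $\mathbb E\|\Delta_t\|_{\bar M}^2\ge c/(\delta^{3/2}t)$. Here $c>0$ is an absolute constant.*

Consider SGD, $x_{t+1}=x_t-\eta\nabla\psi_{z_t}(x_t)$, with i.i.d. samples $z_t$ and objective $f=\mathbb E\psi_z$. Suppose the $\psi_z$ are convex $\beta$-smooth quadratics with a common minimizer $x^*$. Taking $\Delta_t=x_t-x^*$ and $M_t=\eta\nabla^2\psi_{z_t}$ gives $f(x_t)-f(x^*)=\|\Delta_t\|_{\bar M}^2/(2\eta)$.

**Corollary 1.** *For $1/\beta\le\eta<2/\beta$,*
$$\mathbb E[f(x_t)-f(x^*)]\le\frac{C_t\|x_0-x^*\|^2}{2\eta(2-\beta\eta)^{3/2}(t+1)},$$
*and the exponent $3/2$ cannot be lowered.*

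This answers the step size question of Schliserman and Koren (2026) for quadratic losses.

### 2.2 Key Example: Randomized Kaczmarz

Randomized Kaczmarz samples a row $a_i^\top$ of $A$ with probability $\|a_i\|^2/\|A\|_F^2$. It corresponds to $M_t=a_ia_i^\top/\|a_i\|^2$ and $\bar M=A^\top A/\|A\|_F^2$. Applying inequality (8) from the proof of Theorem 2 with $\delta=1$, together with $C_t\le 3$, gives the following.

**Corollary 2.** *If $Ax^*=b$, then for $t\ge1$ Randomized Kaczmarz satisfies*
$$\mathbb E\|Ax_t-b\|^2\le\Big(\frac1{\sqrt2}+\sqrt{\frac3t}\Big)\frac{\|A\|_F^2\|x_0-x^*\|^2}{t}.$$

The identity matrix of order $t+1$ shows that the leading constant is at least $1/e$, so ours is within a factor of two of optimal. The same bound holds for Randomized Coordinate Descent on a positive definite system (Leventhal and Lewis, 2010), with numerator $\operatorname{tr}(A)\|x_0-x^*\|_A^2$.

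### 2.3 Limits Beyond Quadratics

Theorem 1 shows that the $1/t$ rate can fail without identical distributions. It can also fail without quadratic structure.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $T$. There are convex $\beta$-smooth functions $\psi_1,\ldots,\psi_m$ on some $\mathbb R^n$ with a common minimizer $x^*$, and a point $x_0\ne x^*$, such that SGD with uniform i.i.d. sampling and step size $1/\beta$ satisfies*
$$\mathbb E[f(x_T)-f(x^*)]\ge c\,\frac{\beta\|x_0-x^*\|^2\log^{4/3}T}{T}.$$

The proof is in Appendix D. In all three lower bounds, the instance depends on the horizon and may have very large dimension.

## 3. Convergence Analysis via an Exact Recursion

Define nonnegative polynomials on $[0,1]$ and their maxima by
$$\lambda_0(\rho)=\rho,\qquad\lambda_{t+1}(\rho)=(1-\rho)^2\lambda_t(\rho)+\rho(1-\rho)\mu_t,\qquad\mu_t=\max_{0\le\rho\le1}\lambda_t(\rho).\tag{2}$$
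The recursion of Dereziński and Dong (2026a) has the coefficients $1-2\rho$ and $\rho$ instead. Ours are never negative, so no oscillating regime arises.

**Lemma 1.** *For every $T$, we have $V_T\le\mu_T$.*

*Proof.* Let $N=\lambda_j(\bar M)$. This matrix commutes with $\bar M$, and $0\preceq N\preceq\mu_jI$. Since $\mathbb EM_t^2\preceq\bar M$,
$$\begin{aligned}\mathbb E(I-M_t)N(I-M_t)&=(I-\bar M)^2N+\mathbb E(M_t-\bar M)N(M_t-\bar M)\\&\preceq(I-\bar M)^2N+\mu_j(\bar M-\bar M^2)=\lambda_{j+1}(\bar M).\end{aligned}$$
Conditioning on the past gives $\mathbb E\|\Delta_{t+1}\|^2_{\lambda_j(\bar M)}\le\mathbb E\|\Delta_t\|^2_{\lambda_{j+1}(\bar M)}$. Applying this $T$ times yields $\mathbb E\|\Delta_T\|_{\bar M}^2\le\mu_T\mathbb E\|\Delta_0\|^2$. ∎

### 3.1 Optimality of the Recursion

We use a randomized form of the classical dilation of a positive contraction to a projection (see Halmos, 1950).

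**Lemma 2.** *For every $T$, we have $V_T\ge\mu_T$, even if all $M_t$ are orthogonal projections.*

*Proof.* Fix $\rho_0,\ldots,\rho_T\in(0,1)$. We work in a sum of coordinate spaces $H_0\oplus\cdots\oplus H_T$, with $I_j$ the projection onto $H_j$. Set $\bar M=\sum_j\rho_jI_j$, and let $H_0$ be spanned by a unit vector $\Delta_0$.

The dimensions are chosen in order. Suppose $H_{\le t}=H_0\oplus\cdots\oplus H_t$ has dimension $d$, and let $D$ be the restriction of $\bar M$ to it. Take $d'=\dim H_{t+1}>d$ so large that
$$p=\frac{\rho_{t+1}d'-\operatorname{tr}(I-D)}{d'-d}\in[0,1].$$

Let $U:H_{\le t}\to H_{t+1}$ send basis vectors to basis vectors by a uniformly random injection, with independent random signs. The map $J=D^{1/2}+U(I-D)^{1/2}$ is an isometry from $H_{\le t}$ into $H_{\le t+1}$. Define
$$M_t=JJ^\top+\xi\,(I_{t+1}-UU^\top)+\sum_{j>t+1}\xi_jI_j,$$
where $\xi$ and $\xi_j$ are Bernoulli variables with means $p$ and $\rho_j$. All these choices are independent and are made afresh for each $t$.

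The summands are projections with orthogonal ranges, so $M_t$ is a projection. Since $\mathbb EU=0$, its mean is block diagonal. The block on $H_{\le t}$ is $D$, and the block on $H_{t+1}$ is
$$\frac{\operatorname{tr}(I-D)+p(d'-d)}{d'}\,I_{t+1}=\rho_{t+1}I_{t+1}.$$
Thus $\mathbb EM_t=\bar M$.

For $x\in H_{\le t}$ we have $(I-M_t)x=(I-D)x-U(D-D^2)^{1/2}x$. Hence $\Delta_t\in H_{\le t}$, and the masses $m_{j,t}=\|I_j\Delta_t\|^2$ evolve deterministically:
$$m_{j,t+1}=(1-\rho_j)^2m_{j,t}\quad(j\le t),\qquad m_{t+1,t+1}=\sum_{j\le t}\rho_j(1-\rho_j)m_{j,t}.$$
So $\|\Delta_T\|_{\bar M}^2=\sum_j\rho_jm_{j,T}$ is a fixed polynomial in $\rho_0,\ldots,\rho_T$.

Evaluate this polynomial at a point of $[0,1]^{T+1}$ where each $\rho_j$ maximizes $\lambda_{T-j}$. At that point, (2) shows that $\sum_{j\le t}m_{j,t}\lambda_{T-t}(\rho_j)$ does not depend on $t$. It equals $\mu_T$ at $t=0$ and equals our polynomial at $t=T$. Approaching the point from $(0,1)^{T+1}$ proves the claim. ∎

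### 3.2 Proof of Theorem 1

Lemmas 1 and 2 give $V_t=\mu_t$. The theorem now follows from Lemmas 3, 4 and 5 below. ∎

## 4. Proof of the Summation Bounds

We use the function
$$L_\alpha(\theta)=\theta\int_0^1e^{-2\theta(1-u)}u^{-\alpha}\,du$$
of Dereziński and Dong (2026a). Equation (1) says $L_\alpha(\alpha)=1$. The next lemma is the boundary case of their one-point criterion.

**Lemma 3.** *Equation (1) has a unique root $\alpha_*\in(0,1)$. It lies in $(0.7521,0.7522)$, and $L_{\alpha_*}(\theta)\le1$ for all $\theta>0$.*

*Proof.* Appendix B shows that the interval contains a root. For any root $\alpha$, consider
$$\theta^{-\alpha}e^{2\theta}\big(1-L_\alpha(\theta)\big)=\theta^{-\alpha}e^{2\theta}-\int_0^\theta e^{2y}y^{-\alpha}\,dy.$$
Its derivative is $\theta^{-\alpha}e^{2\theta}(1-\alpha/\theta)$. It is therefore smallest at $\theta=\alpha$, where it vanishes. Hence $\max_\theta L_\alpha(\theta)=1$. Since $L_\alpha(\theta)$ is strictly increasing in $\alpha$, the root is unique. ∎

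From now on $\alpha=\alpha_*$. After a change of variable, Lemma 3 says that for all $s,\tau>0$,
$$s\int_0^\tau e^{2sy}y^{-\alpha}\,dy\le e^{2s\tau}\tau^{-\alpha},\qquad\text{with equality if }s\tau=\alpha.\tag{3}$$
Writing $1-\rho=e^{-s}$ and unrolling (2) gives
$$e^{2st}\lambda_t(\rho)=\rho+(e^s-1)\sum_{i=0}^{t-1}e^{2si}\mu_i.\tag{4}$$

**Lemma 4.** *For every $t$, we have $\mu_t\le(t+1)^{-\alpha}$.*

*Proof.* We have $\mu_0=1$ and $\lambda_1(\rho)=\rho(1-\rho)(2-\rho)\le1/2$. Let $t\ge2$, and assume the claim for smaller indices.

By (2), $\lambda_t(\rho)\le(1-\rho)\mu_{t-1}\le e^{-s}t^{-\alpha}$. Since $\alpha\log(3/2)<1/3$, this settles the case $s\ge1/3$, including $\rho=1$. Also $\lambda_t(0)=0$.

Now let $0<s<1/3$. By (3),
$$e^{2st}(t+1)^{-\alpha}\ge s\int_0^{t+1}e^{2s(y-1)}y^{-\alpha}\,dy.$$
The interval $[0,1]$ contributes at least $se^{-2/3}/(1-\alpha)\ge2s$ to the right side. For $1\le j\le t$ and $0\le u\le1$,
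$$e^{su}(j+u)^{-\alpha}\ge j^{-\alpha}e^{(s-\alpha/j)u}\ge j^{-\alpha}\big(1-u(\alpha/j-s)_+\big).$$
So the interval $[j,j+1]$ contributes at least
$$(e^s-1)e^{2s(j-1)}j^{-\alpha}-\frac s2\,j^{-1-\alpha}e^{2sj}(\alpha-sj)_+.$$

We have $\max_xe^{2x}(\alpha-x)=e^{2\alpha-1}/2<0.83$ and $\sum_jj^{-1-\alpha}\le1+1/\alpha<7/3$. The subtracted terms therefore total at most $s$. By the inductive hypothesis, $\rho\le s$, and (4),
$$e^{2st}(t+1)^{-\alpha}\ge s+(e^s-1)\sum_{j=1}^te^{2s(j-1)}\mu_{j-1}\ge e^{2st}\lambda_t(\rho).\qquad∎$$

**Lemma 5.** *For every $t$, we have $\mu_t\ge\frac18(t+1)^{-\alpha}$.*

*Proof.* Let $m_i=\int_i^{i+1}y^{-\alpha}dy$ and $c_t=\min_{i\le t}\mu_i/m_i$, so that $c_0=1-\alpha$. For $t\ge1$, take $s=\alpha/t$.

The function $e^{2sy}$ increases and $y^{-\alpha}$ decreases. Chebyshev's integral inequality on each unit interval, with the equality case of (3), gives
$$e^{2st}t^{-\alpha}\le\frac{e^{2s}-1}2\sum_{i=0}^{t-1}e^{2si}m_i.$$
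Substituting into (4), and using $2/(e^s+1)=1-\tanh(s/2)\ge1-s/2$, we get
$$\mu_t\ge c_{t-1}\Big(1-\frac\alpha{2t}\Big)t^{-\alpha}.$$
Taylor's theorem gives
$$m_t\le t^{-\alpha}\Big(1-\frac\alpha{2t}+\frac{\alpha(\alpha+1)}{6t^2}\Big)\le t^{-\alpha}\Big(1-\frac\alpha{2t}\Big)e^{0.36/t^2}.$$
Thus $c_t\ge c_{t-1}e^{-0.36/t^2}$, and so $c_t\ge(1-\alpha)e^{-0.06\pi^2}>1/8$. Finally, $m_t\ge(t+1)^{-\alpha}$. ∎

## 5. Convergence Analysis for Identically Distributed Steps

We prove the upper bound of Theorem 2 here and the lower bound in Appendix C. The idea of deleting steps comes from Dereziński and Dong (2026b) and Schliserman and Koren (2026). We pair each deletion with the insertion of a mean step.

By conditioning and scaling, assume that $\Delta_0$ is a fixed unit vector. Put
$$B_t=I-M_t,\qquad\bar B=I-\bar M,\qquad\kappa=2-\delta,\qquad r_t=\mathbb E\|\Delta_t\|_{\bar M}^2.$$
Since $\bar M^2\preceq\mathbb EM_t^\top M_t\preceq\kappa\bar M$, we have $0\preceq\bar M\preceq\kappa I$. For any random vector $y$ independent of $B_t$,
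$$\mathbb E\|B_ty\|^2\le\mathbb E\|y\|^2-\delta\,\mathbb E\|y\|_{\bar M}^2.\tag{5}$$
In particular, $\sum_tr_t\le1/\delta$ and $r_t\le\kappa$.

Let $\Pi_{t,i}=B_{t-1}\cdots B_i$, with $\Pi_{t,t}=I$. Define
$$D_t=\sum_{i=0}^{t-1}\Pi_{t,i+1}\Delta_i,\qquad G_t=\sum_{i=0}^t\Pi_{t,i}\bar B\Delta_i,\qquad J_t=\mathbb E\langle\Delta_t,G_t\rangle_{\bar M},$$
and $J_{-1}=0$. Here $D_t$ sums over all ways to delete one step, and $G_t$ over all ways to insert $\bar B$.

**Lemma 6.** *We have $\sum_{t\ge0}|J_t-J_{t-1}|\le\sqrt{2/\delta^3}$.*

*Proof.* Average over $B_i$, and then use that $(\Pi_{t,i+1},\Delta_i)$ and $(\Pi_{t-1,i},\Delta_i)$ have the same law. This gives
$$\mathbb E\langle\Delta_t,\Pi_{t,i+1}\Delta_i\rangle_{\bar M}=\mathbb E\langle\Pi_{t,i+1}\bar B\Delta_i,\Pi_{t,i+1}\Delta_i\rangle_{\bar M}=\mathbb E\langle\Pi_{t-1,i}\bar B\Delta_i,\Delta_{t-1}\rangle_{\bar M}.$$
Summing over $i$ yields $\mathbb E\langle\Delta_t,D_t\rangle_{\bar M}=J_{t-1}$. So $w_t=D_t-G_t$ satisfies
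$$\mathbb E\langle\Delta_t,w_t\rangle_{\bar M}=J_{t-1}-J_t.\tag{6}$$

We have $D_{t+1}=B_tD_t+\Delta_t$ and $G_{t+1}=B_tG_t+\bar B\Delta_{t+1}$. Hence $y_t=w_t+\bar B\Delta_t$ satisfies $y_0=0$ and $y_{t+1}=B_tw_t+\Delta_t$. By (5) and the symmetry of $\bar B$,
$$\begin{aligned}\mathbb E\|y_{t+1}\|^2&\le\mathbb E\big[\|w_t\|^2-\delta\|w_t\|_{\bar M}^2+2\langle w_t,\bar B\Delta_t\rangle+\|\Delta_t\|^2\big]\\&=\mathbb E\big[\|y_t\|^2-\delta\|w_t\|_{\bar M}^2+\Delta_t^\top(I-\bar B^2)\Delta_t\big].\end{aligned}$$
Since $I-\bar B^2\preceq2\bar M$, telescoping gives $\sum_t\mathbb E\|w_t\|_{\bar M}^2\le2/\delta^2$. Now apply Cauchy–Schwarz to (6), using $\sum_tr_t\le1/\delta$. ∎

**Lemma 7.** *For every $t$,*
$$|(t+1)r_t-J_t|\le\kappa r_t+\sqrt{\kappa r_t}/\delta.\tag{7}$$

*Proof.* We have $G_t=(t+1)\Delta_t-u_t$, where $u_t=\sum_{i\le t}\Pi_{t,i}\bar M\Delta_i$. Let $v_t=u_t-\bar M\Delta_t$. Then $v_0=0$, $v_{t+1}=B_tu_t$, and $\|u_t\|^2\le\|v_t\|^2+2\langle u_t,\Delta_t\rangle_{\bar M}$. By (5),
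$$\mathbb E\|v_{t+1}\|^2-\mathbb E\|v_t\|^2\le\mathbb E\big[2\langle u_t,\Delta_t\rangle_{\bar M}-\delta\|u_t\|_{\bar M}^2\big]\le r_t/\delta.$$
Thus $\mathbb E\|v_t\|^2\le\delta^{-2}$. Finally,
$$(t+1)r_t-J_t=\mathbb E\|\bar M\Delta_t\|^2+\mathbb E\langle\bar M\Delta_t,v_t\rangle,$$
and $\mathbb E\|\bar M\Delta_t\|^2\le\kappa r_t$. ∎

*Proof of the upper bound in Theorem 2.* By Lemma 6, $J_t$ converges. Since $r_t\to0$, (7) shows that $(t+1)r_t$ has the same limit. That limit is zero, because $\sum_tr_t<\infty$.

The sequence $J_t$ thus starts and ends at zero, so it never exceeds half its total variation. With (7), this gives
$$(t+1)r_t\le\frac1{\sqrt{2\delta^3}}+\kappa r_t+\frac{\sqrt{\kappa r_t}}\delta.\tag{8}$$
Using $r_t\le\kappa$, $\kappa\delta\le1$ and $\kappa\sqrt\delta\le1.1$, we obtain $\delta^{3/2}(t+1)r_t\le2^{-1/2}+2.2<3$. This in turn implies
$$\delta^{3/2}\kappa r_t\le\frac6{t+1},\qquad\delta\kappa r_t=\kappa r_t^{1/3}(\delta^{3/2}r_t)^{2/3}\le\frac9{(t+1)^{2/3}}.$$
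Substituting these into (8) gives the other term in $C_t$. ∎

## 6. Conclusions

The worst-case exponent of stochastic contraction processes is $\alpha_*=0.7521\ldots$. Identical distributions raise it to $1$, with a factor of order $(2-\beta\eta)^{-3/2}$ for large step sizes. For general smooth convex losses, a logarithmic loss is unavoidable.

Two gaps remain. The best asymptotic constant for Randomized Kaczmarz lies between $1/e$ and $1/\sqrt2$. The right power of the logarithm for convex losses lies between $4/3$ and $3$.

## Appendix A. Additional Related Work

**Noiseless least squares.** Berthier et al. (2020) and Varre et al. (2021) studied the last iterate through second-moment recursions. The former also treat pairwise averaging on a graph as SGD. Our example in Appendix C is a signed, over-relaxed process of that kind.

**Logarithmic lower bounds.** Harvey et al. (2019) showed that the last iterate loses a logarithm on nonsmooth convex problems. Theorem 3 has smooth losses, a common minimizer and a constant step size. Its proof uses the interpolation theorem of Taylor et al. (2017) and Fourier features of the Gaussian kernel (see Rahimi and Recht, 2007).

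## Appendix B. Calculations for $\alpha_*$

Expanding the exponential gives $L_\alpha(\alpha)=\alpha e^{-2\alpha}S(\alpha)$, where
$$S(\alpha)=\sum_{n\ge0}\frac{(2\alpha)^n}{n!\,(n+1-\alpha)}.$$

| $\alpha$ | sum of the terms $n\le8$ | $e^{2\alpha}/\alpha$ |
|---|---|---|
| $0.7521$ | $5.98276\ldots$ | $5.9839\ldots$ |
| $0.7522$ | $5.98492\ldots$ | $5.9843\ldots$ |

In both cases the term $n=9$ is below $1.2\cdot10^{-5}$, and each later term is less than one sixth of the previous one. So the tail is below $2\cdot10^{-5}$. Hence $L_\alpha(\alpha)-1$ changes sign between the two values, and by continuity it has a root there.

## Appendix C. Lower Bound for Large Step Sizes

We prove the second part of Theorem 2. Let $k=\lceil1/\delta\rceil$, so that $\delta k\le2$. Index the coordinates by the vertices of the complete $k$-ary tree of depth $k$, and let $\Delta_0$ be the basis vector of the root. For $t$ large, let $M=(2-\delta)vv^\top$, where:

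- $v=(e_u\pm e_{u'})/\sqrt2$ with probability $1/(2t)$, for each edge $uu'$ and each sign;
- $v=e_u$ with probability $k^{3/2}/t$, for each leaf $u$;
- $v=0$ with the remaining probability.

Because of the random signs, $\bar M$ and all the matrices $\mathbb E\Delta_i\Delta_i^\top$ are diagonal. The entries of $\bar M$ at the leaves are at least $k^{3/2}/t$.

The diagonal of $\mathbb E\Delta_i\Delta_i^\top$ dominates the law of the following killed walk from the root. When an edge at its position is drawn, the walk crosses it with probability $(1-\delta/2)^2$ and otherwise dies. When its current leaf is drawn, it survives with probability $(1-\delta)^2$.

The transition matrix of the walk is $I+\mathcal G/t$, with $\mathcal G$ independent of $t$. So its law after $t$ steps converges to the law at time $1$ of the continuous-time walk with generator $\mathcal G$.

Consider the event that this limiting walk goes straight down, reaches a leaf during $[1-k^{-1/2},1]$, and stays there alive until time $1$. Downward edges are drawn at total rate $k$, and the upward edge at rate $1$. Leaf draws kill at rate at most $2\delta k^{3/2}$. The event therefore has probability at least
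$$e^{-1}\,(1-\delta/2)^{2k}\,e^{-2\delta k}\,\Pr\big[1-k^{-1/2}\le\Gamma_k\le1\big],$$
where $\Gamma_k$ is the average of $k$ independent standard exponential variables.

The first three factors are bounded below because $\delta k\le2$. The last is positive for each $k$, and has a positive limit by the central limit theorem. Thus $\mathbb E\|\Delta_t\|_{\bar M}^2\ge ck^{3/2}/t$ for large $t$. ∎

## Appendix D. Lower Bound for Smooth Convex Losses

We prove Theorem 3, taking $\beta=1$ by scaling. Notation in this appendix is local. We use the following theorem of Taylor et al. (2017).

> Given finitely many triples $(x_i,g_i,F_i)$, there is a convex $1$-smooth $\psi$ with $\psi(x_i)=F_i$ and $\nabla\psi(x_i)=g_i$ if and only if $F_i\ge F_j+\langle g_j,x_i-x_j\rangle+\frac12\|g_i-g_j\|^2$ for all $i,j$.

### D.1 Reduction to Two Inequalities

Let $m=(T+1)^2$. A *word* $w=w_1\cdots w_t$ is a sequence of $t\le T+1$ distinct letters from $\{1,\ldots,m\}$. We will assign a vector $x_w$ to each word and a value $F_t$ to each length. There are finitely many vectors, so they span a Euclidean space.

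Fix a letter $z$ and words $w,w'$ of lengths $t,t'\le T$ that avoid $z$. Write $x=x_w$, $x^+=x_{wz}$ and $g=x-x^+$. Primes denote the same quantities for $w'$. We will ensure that
$$Q:=F_t-F_{t'}+\langle g',x'-x\rangle-\tfrac12\|g-g'\|^2\ge0,\tag{9}$$
$$\|g\|^2\le2F_t\le\|x\|^2-\|x^+\|^2.\tag{10}$$

For fixed $z$, these are the interpolation conditions for the triples $(x,g,F_t)$ together with $(0,0,0)$. They yield convex $1$-smooth functions $\psi_z\ge0$ that vanish at the origin.

Started at $x_\varnothing$, SGD follows the vectors $x_w$ until a sample repeats. The first $T+1$ samples are distinct with probability at least $1/2$, so $\mathbb Ef(x_T)\ge F_T/2$. It therefore suffices to satisfy (9) and (10) with $\|x_\varnothing\|^2=O(T)$ and $F_T=\Omega(\log^{4/3}T)$.

The vector $x_w$ is a direct sum of four blocks, and $F_t$ is a sum of four values. All terms of (9) and (10) add over the blocks. We write $Q_1,\ldots,Q_4$ for the contributions to $Q$, and within each block $x$ and $g$ refer to that block. The first two blocks create slack in (9). The third spends it to raise $F_t$, and the fourth secures (10).

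**Parameters.** Set
$$\sigma=\lceil T^{1/4}\rceil,\quad R=\lceil T^{5/6}\rceil,\quad r_t=T+R-t,\quad\ell_t=\log(r_0/r_t),\quad L=\ell_T\sim\tfrac16\log T.$$
Let $K\ge4$ be a large absolute constant. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $K$. The notation $o(\cdot)$ refers to $T\to\infty$ with $K$ fixed, uniformly over words.

Abbreviate $r=r_t$, $r'=r_{t'}$, $\ell=\ell_t$, $\ell'=\ell_{t'}$, and put
$$s=\ell-\ell',\qquad\omega=\big|(r/r')^{1/4}-1\big|=|e^{-s/4}-1|.$$
We will use the following elementary bounds:

- $\min\{|s|,1\}\lesssim\omega$ and $|s|\lesssim L\omega$;
- $s^2+|s|^3\lesssim\omega$ if $s\le0$;
- $1/\min\{r,r'\}\lesssim\omega$ if $t\ne t'$.

Pad every word on the left with dummy letters $w_j=j$ for $j\le0$, and let $(e_j)_{j\le m}$ be orthonormal. For $0<q<1$, define
$$b_w(q)=\sum_{j\ge0}q^je_{w_{t-j}}.$$
Then $b_{wz}(q)=q\,b_w(q)+e_z$ and $\|b_w(q)\|^2=1/(1-q^2)$.

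### D.2 Creating Slack

**Block 1.** Let $b=b_w(1-1/\sigma)$ and $\chi=\sum_{i=1}^te_{w_i}$. This block is $K^2(\chi+b)$, with value $0$. Its step is $g=K^2(b/\sigma-2e_z)$. Define
$$Z=\frac{\langle b',\chi'-\chi\rangle+\|b-b'\|^2}\sigma.$$
Both terms in the numerator are nonnegative. Since $\|b\|=\|b'\|$, we have $\langle b',b'-b\rangle=\frac12\|b-b'\|^2$, and hence
$$Q_1\ge K^4Z/4.\tag{11}$$
If the padded words differ in one of their last $\sigma$ positions, some coordinate of $b-b'$ has size at least $1/(e\sigma)$. In that case $Z\gtrsim\sigma^{-3}$.

Put $y=\chi-b$ and $v=b/\sigma$, so that $y^+=y+v$. With $D=\|y-y'\|^2$, we have
$$\|v\|^2\le1/\sigma,\qquad\|v-v'\|^2\le Z,\qquad\langle y-y',v'\rangle\ge-Z,\qquad|t-t'|\le2D+2\sigma Z.\tag{12}$$
The last bound follows from $|t-t'|\le\|\chi-\chi'\|^2$.

**Block 2.** Let $k$ range over the $O(L)$ scales $R,2R,4R,\ldots$ below $2r_0$. Let $G$ be a standard Gaussian sequence, and let
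$$\kappa_k(y)=\exp\big(\mathrm i\langle G,y\rangle/\sqrt k\big).$$
We view this as a unit vector in complex $L^2$ with the real inner product. Then $\langle\kappa_k(y),\kappa_k(y')\rangle=e^{-D/(2k)}$. This block has value $0$ and equals
$$\bigoplus_kA_k(t)\,\kappa_k(y),\qquad A_k(t)=\sqrt{k/L}\,\Big(K+\min\{r_t/k,1\}^{3/4}\Big).$$
The decrement $h_k(t)=A_k(t)-A_k(t+1)$ satisfies
$$h_k(t)=0\ \text{ if }k<r_t,\qquad h_k(t)\asymp L^{-1/2}(kr_t)^{-1/4}\ \text{ if }k\ge r_t.\tag{13}$$

**Lemma 8.** *There is an absolute $c_1>0$ such that, if $K$ and then $T$ are large enough, $Q_1+Q_2\ge c_1K\omega/L+Z$.*

*Proof.* Fix a scale and drop the index $k$. The step is $g=h\kappa(y)+A^+\Theta$, where $A^+=A(t+1)$ and $\Theta=\kappa(y)-\kappa(y+v)$. Let $\gamma=e^{-D/(2k)}$ and $\gamma_0=e^{-\|v'\|^2/(2k)}$. Then
$$\langle\kappa(y'),x'-x\rangle=A'-A\gamma,$$
and by (12),
$$\langle\Theta',x'-x\rangle=A'(1-\gamma_0)-A\gamma+A\gamma\gamma_0e^{\langle y-y',v'\rangle/k}\ge-\frac{|A-A'|}{\sigma k}-\frac{AZ}k.$$
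Also,
$$\tfrac12\|g-g'\|^2\le(h-h')^2+2hh'(1-\gamma)+\|A^+\Theta-A'^+\Theta'\|^2.$$

To bound the last term, note that $\|\Theta\|^2\le1/(\sigma k)$ and
$$\Theta-\Theta'=(\kappa(y)-\kappa(y'))(1-\kappa(v))+\kappa(y')(\kappa(v')-\kappa(v)).$$
Use $|1-e^{\mathrm i\theta}|\le\min\{2,|\theta|\}$, Cauchy–Schwarz, and Gaussian fourth moments. This gives
$$\|\Theta-\Theta'\|^2\lesssim\frac{\min\{1,D/k\}}{\sigma k}+\frac Zk.$$
Both $|A-A'|$ and $|A^+-A'^+|$ are at most $\sqrt{k/L}\min\{1,2|s|\}$, and $h\le A/4$. So scale $k$ contributes to $Q_2$ at least
$$\tfrac12h'A(1-\gamma)-h'(A-A')_+-(h-h')^2-O\Big(\frac{K^2}L\Big)\Big(Z+\frac{|s|+\min\{1,D/k\}}\sigma\Big).$$
We sum these four terms over $k$.

*First term.* By (13), the sum is $\gtrsim KW(D)/L$, where
$$W(d)=\sum_{k\ge r'}(k/r')^{1/4}\min\{1,d/k\}.$$
The function $W$ is nondecreasing and subadditive, and $\min\{1,d/(2r_0)\}\le W(d)\lesssim d/R$. Keeping only the smallest scale $k\ge\max\{r,r'\}$ shows that $W(|t-t'|)\ge\omega/2$. By (12), it follows that $W(D)\ge\omega/4-o(Z)$.

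*Second term.* It vanishes unless $r>r'$. In that case its total size is
$$\lesssim\frac1L\int_{r'}^r\sum_{k>\rho}(k/r')^{1/4}k^{-3/4}\rho^{-1/4}\,d\rho\lesssim\frac{(r')^{-1/4}}L\int_{r'}^r\rho^{-3/4}\,d\rho\lesssim\frac\omega L.$$

*Third term.* It vanishes if $t=t'$. Otherwise, by (13), its total size is $\lesssim1/(L\min\{r,r'\})\lesssim\omega/L$.

*Fourth term.* We have $\sum_k\min\{1,D/k\}\lesssim\min\{L,D/R\}$. Since $L^2=o(\sigma)$ and $r_0=o(\sigma R)$, the total size is at most $O(K^2Z)+o(\omega/L)+o(W(D)/L)$.

Adding (11), and taking $K$ and then $T$ large, proves the lemma. ∎

### D.3 Raising the Loss

**Block 3.** Let $\epsilon=L^{-2/3}$, and define the following functions of $\ell$:
$$a=\frac{\ell^3}{L^{5/2}},\qquad\nu=L^{-3}e^{-2\epsilon\ell},\qquad q=\frac{1-\nu}{1+\nu}.$$
This block is $a\sum_{j=0}^{\sigma-1}q^je_{w_{t-j}}$, evaluated at $\ell=\ell_t$. Its value is
$$\Phi=\frac{a^2}4+\frac\epsilon2\int_0^\ell a(\tau)^2\,d\tau=a^2\Big(\frac14+\frac{\epsilon\ell}{14}\Big).$$
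At $t=T$ we have $a^2=L$, so $\Phi\ge L^{4/3}/14$.

**Lemma 9.** *We have $Q_3\ge-O(\omega/L)-o(Z)$.*

*Proof.* We first treat the idealized pair $\hat x=a\,b_w(q)$ and $\hat g=(1-q)\hat x-ae_z$, which ignores the truncation and the change of parameters during one step. Let $\hat Q$ be the corresponding expression (9).

The coefficient of $\langle\hat x,\hat x'\rangle$ in $\hat Q$ is $-(1-q')q<0$. By the rearrangement inequality, $\langle\hat x,\hat x'\rangle\le aa'/(1-qq')$. Substituting this bound gives
$$\hat Q\ge\Phi-\Phi'-\frac{a^2}2+aa'\frac\nu{\nu+\nu'}+\Big[aa'\frac{\nu\nu'}{\nu+\nu'}-\frac{a^2\nu}2\Big].$$
The bracket vanishes at $\ell=\ell'$, and its derivative in $\ell$ is $O(L^{-2})$. So it is $O(\omega/L)$.

Let $\bar a$ be the mean of $a^2$ between $\ell'$ and $\ell$. Since $\nu/(\nu+\nu')=\frac12(1-\tanh\epsilon s)$, the terms before the bracket equal
$$P=-\frac{(a-a')^2}4+\frac{\epsilon s}2\,\bar a-\frac{aa'}2\tanh\epsilon s.$$
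The function $a^2$ is a multiple of $\ell^6$. Convexity and the AM–GM inequality therefore give $aa'\le\bar a\le(a^2+a'^2)/2$.

*Case 1: $s\le0$.* We have $(a-a')^2\le9s^2/L$ and $aa'\epsilon^3\le1/L$. Hence
$$-P\le\frac{(a-a')^2}4(1+\epsilon|s|)+\frac{aa'}2\big(\epsilon|s|-\tanh\epsilon|s|\big)\lesssim\frac{s^2+|s|^3}L\lesssim\frac\omega L.$$

*Case 2: $s>0$.* Here $\bar a$ is also at least $a^2/7$, the mean over $[0,\ell]$. So
$$P\ge\frac{a^2}{14}(\epsilon s-\tanh\epsilon s)-\frac{(a-a')^2}4.$$
This is nonnegative if $\epsilon s\ge5$. Otherwise $\epsilon s-\tanh\epsilon s\gtrsim s^3/L^2$. Put $\xi=(\ell/L)^2s\le s$, so that $a-a'\le3\xi/\sqrt L$. For an absolute $c>0$,
$$LP\ge c\,\xi^3-\tfrac94\xi^2\ge-O(\min\{s,1\}).$$

In both cases, $\hat Q\ge-O(\omega/L)$.

*Removing the idealization.* Since $\nu\ge T^{-o(1)}$, we have $\|x-\hat x\|\le T^{-10}$. The sequence $(aq^j)_{j\ge0}$ and its derivative in $\ell$ have Euclidean norm at most $T^{o(1)}$. As $\ell_{t+1}-\ell_t\le2/R$, this gives $\|g-\hat g\|\le T^{o(1)}/R$. Hence
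$$|Q_3-\hat Q|\le\frac{T^{o(1)}}R\Big(\|\hat x-\hat x'\|+\|\hat g-\hat g'\|+\frac1R\Big).$$
There are three possibilities.

- The padded words differ in one of their last $\sigma$ positions. Then the error is at most $T^{o(1)}/R=o(\sigma^{-3})=o(Z)$.
- They agree in those positions and $t\ne t'$. Then both norms are at most $T^{o(1)}|s|$, and $\omega\gtrsim1/T$. So the error is $o(\omega/L)$.
- They agree in those positions and $t=t'$. Then $x=x'$ and $g=g'$, so $Q_3=0$. ∎

### D.4 Proof of Theorem 3

**Block 4.** Let $E=6K^4$. This block is the scalar $\sqrt{E/T}\,(3T-t)$, with value $E(2-t/T)$. Direct substitution gives $Q_4=0$, and shows that each inequality in (10) holds for this block with slack at least $E$.

Fix $K$ so that Lemma 8 applies and $c_1K$ exceeds the constant in Lemma 9. Then (9) holds for large $T$. It remains to check that the other blocks use less than $E$ of the slack in (10).

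*Left inequality.* Block 1 has $\|g\|^2\le5K^4$, and Block 2 has $\|g\|^2=o(1)$. Block 3 has $\|g\|^2\le4a^2+1\le2\Phi+2$. Indeed, either $\epsilon\ell\ge28$ and then $2\Phi\ge4a^2$, or $a^2\le28^6/L=o(1)$.

*Right inequality.* Block 1 has $\langle g,x\rangle\ge0$, so its squared norm grows by at most $5K^4$ per step. The squared norm of Block 3 changes by $o(1)$. By (13) at the largest scale, the squared norm of Block 2 drops by $\gtrsim e^{\ell/4}/L$. For large $T$, this drop exceeds $2\Phi\lesssim(\ell^6+\ell^7)/L^5$.

So (10) holds. Finally, $\|x_\varnothing\|^2=O(K^4T)$ and $F_T\ge L^{4/3}/14$, as required. ∎
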